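# Deciding SPAM-robust learnability of Lindbladians is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** With trusted single-qubit Clifford gates and unknown state preparation and measurement (SPAM) errors, the Hamiltonian coefficients of a closed system are determined up to signs. Xu, Liu and Chen proved this and asked for a corresponding characterization of local Lindbladians. We show that no polynomial-time characterization exists unless P = PSPACE. Given a Lindbladian, it is PSPACE-complete to decide whether all gauge-equivalent Lindbladians share its Hamiltonian up to signs. Hardness holds for unital three-body dynamics of bounded range on a line, with a single Ising term as the Hamiltonian. For periodic chains with boundary terms, it is undecidable whether that term is learnable at some length. Unconditionally, two inequivalent three-body Lindbladians can agree on all cycle invariants up to exponential length. Two narrower settings also remain hard. Exact learnability is ∀ℝ-hard for an Ising chain with arbitrarily weak, long-range, three-body noise. It is coNP-complete for unital weight-one jumps and two-body Hamiltonians, when sign-reversing gauges are admitted.

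## I. Introduction

An experiment observes a quantum evolution only through imperfect preparations and measurements. Different evolutions can therefore explain the same data, and only their common properties can be learned [1, 2]. Before calibrating a device, one would like to know which parameters these are.

Xu, Liu and Chen [3] answered this question in several settings, assuming trusted single-qubit Clifford gates. For unstructured dynamics, the learnable products of transfer-matrix entries correspond to cycles of a graph on Pauli supports. For Hamiltonian dynamics, every coefficient is learnable up to a sign, and the sign ambiguities can be read from the interaction hypergraph. They also obtained results for weak noise and for two restricted families of jump operators. Their outlook asks for all gauges that preserve $k$-locality of a Lindbladian, and for the invariants of those gauges.

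The graph in question has $2^n$ vertices, while a local Lindbladian has polynomially many coefficients. For Hamiltonians, the large graph can be replaced by a simple rule about those coefficients. One might hope that locality always permits such a replacement.

We show that it does not, unless P = PSPACE. Three-body dissipation can turn the graph into the configuration graph of a Turing machine, so that one Ising coupling is learnable exactly when the machine accepts. We also prove a matching upper bound, and we establish weaker obstructions for weak noise and for weight-one jumps.

Section II summarizes the results, and Sec. III discusses related work. Sections IV and V set up the notation and the decision problem. Section VI treats local Lindbladians, Sec. VII treats weak noise, and Sec. VIII treats weight-one jumps. Section IX lists open questions.

## II. Summary of results

We call the Hamiltonian of a Lindbladian $\mathcal L$ *learnable* if its coefficients have the same magnitudes in every Lindbladian gauge equivalent to $\mathcal L$. The table gives the cost of deciding this property.

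| Dynamics | Deciding learnability |
|---|---|
| No dissipation | Always learnable [3] |
| Unital weight-one jumps, two-body Hamiltonian | coNP-complete (Theorem 3) |
| Ising chain with weak, long-range, three-body noise | ∀ℝ-hard (Theorem 2) |
| Three-body terms of bounded range on a line | PSPACE-complete (Theorem 1) |
| Periodic three-body chains with boundary terms, at some length | Undecidable (Corollary 2) |

**Local Lindbladians.** The main result determines the complexity of the general problem.

**Theorem 1 (informal).** *Deciding learnability and deciding gauge equivalence are both PSPACE-complete, even for three-body Lindbladians of bounded range on a line.*

The construction attaches a wire of qubits to the coupling of interest. Complete positivity fixes the gauge at the far end of the wire. This constraint reaches the coupling only if a Pauli factor can travel along the whole wire, and each step of that journey is controlled by a simulated computation. The cycles that detect the constraint can be exponentially long (Corollary 1). In comparison, the Hamiltonian protocols of Ref. [3] use cycles of length $O(n)$.

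**Weak noise.** For unital noise of strength $\varepsilon$ around an Ising chain, the Hamiltonian is learnable up to $O(\varepsilon^2)$ [3, Corollary 4]. The remaining ambiguity can be as complicated as any system of polynomial equations.

**Theorem 2 (informal).** *For an Ising chain with arbitrarily weak, long-range, three-body noise, the gauge-equivalent Lindbladians can reproduce the real zero set, near the origin, of any integer polynomials that vanish there.*

**Case study.** Hardness also appears in a familiar model, provided the SPAM errors may reverse Bloch vectors.

**Theorem 3 (informal).** *Place unit Ising couplings on the edges of a connected graph and unit dephasing on its vertices. The Hamiltonian is learnable exactly when the graph has no matching cut.*

## III. Prior works

Gauge freedom is central to gate set tomography [1]. The description of learnable quantities by cycles originates in Pauli noise learning [2]. It was extended to structured Pauli models in Ref. [4] and to general dynamics in Ref. [3].

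Besides Ref. [3], the closest work is that of Flammia, Sinha and Tong [5]. They classify each coefficient of a bounded-degree local Lindbladian as universally gauge invariant or generically gauge dependent. They also observe that positivity can make further Hamiltonian coefficients invariant at particular Lindbladians, and they give efficiently checkable sufficient conditions for this. Theorem 1 shows that such conditions cannot also be necessary, unless P = PSPACE. Other hardness results for open systems concern different questions, such as whether a channel has a Lindblad generator [6] or whether a generator mixes rapidly [7].

We use several existing ideas. The Fourier description in Sec. IV is from Ref. [3]. Lemma 2 combines the translation argument of Ref. [3, Propositions 6 and 8] with the use of vanishing diagonal rates in Ref. [5]. Running a deterministic machine in both directions goes back to Lewis and Papadimitriou [8]. Marking the cells on the two sides of a head is standard in one-dimensional Hamiltonian complexity [9]. Theorem 2 follows the general plan of Mnëv's universality theorem [10]. The mixing of Hamiltonian and dissipative coefficients under partial transposition appears in Ref. [11].

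## IV. Preliminaries

### A. Transfer functions

Label the Hermitian Pauli operators by $a\in\mathbb F_2^{2n}$, with $P_0=I$, and identify each label with its operator. Write $P_aP_b=\omega(a,b)P_{a\oplus b}=\chi_{a,b}P_bP_a$. The *pattern* $\operatorname{pt}(a)$ is the set of qubits on which $P_a$ acts nontrivially. We call these qubits *occupied*.

A linear map $\mathcal A$ has the Pauli transfer matrix (PTM) $\mathcal A_{a,b}=2^{-n}\operatorname{tr}[P_a\mathcal A(P_b)]$, whose orthonormal basis vectors we write as $|P\rangle\!\rangle$. It also has a unique *process matrix* $x$, defined by $\mathcal A(\rho)=\sum_{i,j}x_{i,j}P_i\rho P_j$. Commuting $P_b$ past $P_j$ gives

$$
F_a(b):=\omega(a,b)^*\mathcal A_{a\oplus b,b}=\sum_j\omega(a\oplus j,j)\,x_{a\oplus j,j}\,\chi_{j,b}. \tag{1}
$$

Thus the entries $x_{a\oplus j,j}$ are, up to phases, the Fourier coefficients of the transfer function $F_a$. We say that $\mathcal A$ has *label* $a$ if all its other transfer functions vanish.

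### B. Lindbladians

A map with a real PTM and a zero identity row has a unique expansion

$$
\mathcal L(\rho)=-i\sum_{a\ne0}c_a[P_a,\rho]+\sum_{i,j\ne0}\gamma_{i,j}\left(P_i\rho P_j-\tfrac12\{P_jP_i,\rho\}\right)
$$

with real $c$ and Hermitian $\gamma$. The coefficients are [3, Lemma 4]

$$
\gamma_{i,j}=x_{i,j},\qquad c_a=\frac{i}{2\cdot4^n}\sum_b(1-\chi_{a,b})F_a(b). \tag{2}
$$

The map is a Lindbladian exactly when $\gamma\succeq0$. It is *unital* if $\mathcal L(I)=0$, and *three-body* if it is a sum of terms acting on at most three qubits each. Three-body Lindbladians are 3-local in the sense of Ref. [3].

For a set $G$ of Pauli operators, define the Pauli noise $\mathcal D_G(\rho)=\sum_{j\in G}(P_j\rho P_j-\rho)$. Its PTM is diagonal.

**Lemma 1 (Padding).** *Let $\mathcal Y$ have label $a\ne0$, a zero identity row, and real PTM entries of magnitude at most $r$. If its process matrix is supported on $G\times G$, then $\mathcal Y+r\mathcal D_G$ is a Lindbladian.*

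*Proof.* The process matrix is Hermitian and has at most one nonzero entry in each row and column. Fourier inversion of Eq. (1) bounds each entry by $r$, so the matrix has norm at most $r$. Adding $r\mathcal D_G$ adds $r$ to every diagonal entry of $\gamma$ indexed by $G\setminus\{0\}$. ∎

### C. Elementary terms

On one qubit, define

$$
\mathcal C=-i[Z,\cdot\,],\qquad \mathcal S^\theta=\theta\,|Z\rangle\!\rangle\langle\!\langle I|+\theta^{-1}|I\rangle\!\rangle\langle\!\langle Z|,\qquad \mathcal S=\mathcal S^1 .
$$

Subscripts will indicate the qubit. Put $\alpha(\theta)=(\theta+\theta^{-1})/2$. Evaluating on the four Pauli operators gives

$$
\mathcal S^\theta(\rho)=\frac{\alpha(\theta)}2\{Z,\rho\}+\frac{i(\theta-\theta^{-1})}4\,(Y\rho X-X\rho Y). \tag{3}
$$

An Ising term splits as $-i[Z_pZ_q,\cdot\,]=\mathcal C_p\mathcal S_q+\mathcal S_p\mathcal C_q$.

## V. Gauge freedom and notion of learnability

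A gauge that fixes all single-qubit Clifford gates has the form $T|P_b\rangle\!\rangle=\lambda_{\operatorname{pt}(b)}|P_b\rangle\!\rangle$, with nonzero real $\lambda_u$ and $\lambda_\varnothing=1$ [3, Lemma 1]. Two Lindbladians are *gauge equivalent* if $\mathcal L'=T\mathcal LT^{-1}$ for some such $T$. Their transfer functions then satisfy

$$
F'_a(b)=q_a(b)F_a(b),\qquad q_a(b)=\lambda_{\operatorname{pt}(a\oplus b)}/\lambda_{\operatorname{pt}(b)} .
$$

The *pattern transfer graph* has an edge from $\operatorname{pt}(b)$ to $\operatorname{pt}(a\oplus b)$ for each nonzero $F_a(b)$, weighted by the PTM entry. A *cycle invariant* is the product of the weights around a cycle, with edges traversed backward inverted.

**Definition 1.** *The Hamiltonian of $\mathcal L$ is learnable if $|c'_a|=|c_a|$ for every $a$ and every Lindbladian $\mathcal L'$ gauge equivalent to $\mathcal L$. In the decision problem, $\mathcal L$ is given by a list of its nonzero coefficients, with rational real and imaginary parts.*

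This is the invariance condition of Ref. [3], applied at one generator. Signs must be disregarded because the global spin reversal $\rho\mapsto Y^{\otimes n}\rho^{\mathsf T}Y^{\otimes n}$, which has $\lambda_u=(-1)^{|u|}$, always carries Lindbladians to Lindbladians.

Our hardness results persist if $\mathcal L'$ must obey the same locality constraint as $\mathcal L$, since all the partners we construct do so. One may also require the transformed SPAM to remain physical, which can only remove gauges. The unlearnable instances of Theorems 1 and 2 are witnessed by gauges arbitrarily close to the identity, so they remain unlearnable under the SPAM neighborhood assumption of Ref. [3]. Section VIII discusses this point for Theorem 3.

Our main tool is that a gauge cannot create new jump operators. Define

$$
J=\{j\ne0:\gamma_{j,j}>0\},\qquad K_a=\{0,a\}\cup\{j:\ j\in J,\ j\oplus a\in J\}.
$$

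**Lemma 2 (Inherited locality).** *Let $\mathcal L$ and $\mathcal L'$ be gauge-equivalent Lindbladians.*

1. *Both $\gamma$ and $\gamma'$ are supported on $J\times J$.*
2. *If $\beta$ commutes with every element of $K_a$, then $F_a(b\oplus\beta)=F_a(b)$ for all $b$. Moreover, $q_a(b\oplus\beta)=q_a(b)$ whenever $F_a(b)\ne0$.*

*Proof.* We have $F'_0=F_0$, so Eq. (1) gives $\gamma'_{j,j}=\gamma_{j,j}$. A zero diagonal entry of a positive semidefinite matrix forces its row and column to vanish, which proves the first claim. For both generators, the sum in Eq. (1) therefore runs only over $K_a$. Hence $F_a$ and $F'_a$ are invariant under translation by $\beta$, and so is their ratio. ∎

A *product gauge* has $\lambda_u=\prod_{p\in u}\mu_p$. It fixes $\mathcal C_p$ and sends $\mathcal S_p$ to $\mathcal S_p^{\mu_p}$. By Eq. (3), it transforms a unit Ising term into a map with

$$
c'_{Z_pZ_q}=\frac{\alpha(\mu_p)+\alpha(\mu_q)}2,\qquad \gamma'_{Z_p,Z_q}=i\,\frac{\alpha(\mu_p)-\alpha(\mu_q)}2 . \tag{4}
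$$

Apart from $\gamma'_{Z_q,Z_p}$, the other dissipative entries are proportional to $\mu_p-\mu_p^{-1}$ and indexed by $\{X_p,Y_p\}\cdot\{I,Z_q\}$, or the same with $p$ and $q$ exchanged.

## VI. Learnability of local Lindbladians

A gauge must be consistent on all $2^n$ patterns, including those that encode no sensible computation. We therefore start from a reachability problem with no prescribed initial configuration.

### A. A word problem

Let $\Sigma$ be a finite alphabet containing letters $\mathsf{start}$ and $\mathsf{stop}$. A *guarded move* on $\Sigma^m$ exchanges two distinct letters $\sigma,\sigma'$ in a specified cell $i$, provided a specified adjacent cell $i'$ holds a letter $\tau$. A list of guarded moves is *solvable* if it connects some word beginning with $\mathsf{start}$ to some word beginning with $\mathsf{stop}$.

**Lemma 3.**

1. *For some fixed alphabet, deciding solvability is PSPACE-hard.*
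2. *For some fixed alphabet, there are solvable lists for which every such connecting path has length $2^{\Omega(m)}$.*
3. *Given an alphabet and moves that are the same on every pair of adjacent cells, it is undecidable whether the list is solvable for some $m$.*

*Proof.* Take a deterministic one-tape Turing machine whose head moves at every step. Its transitions may depend on the head position, and its accepting state has no transitions. Use letters of three types: $H$ for a tape symbol together with the machine state, and $L$ or $R$ for a tape symbol to the left or right of the head. Let $\mathsf{start}$ and $\mathsf{stop}$ be the left end marker together with the initial and accepting states, respectively. The machine returns to this marker to accept.

Each machine step gives a rule on two adjacent letters, which we allow in both directions. Every rule changes the types as $HR\leftrightarrow LH$. We also allow an inert letter $\bot$ that occurs in no rule.

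Consider any word beginning with $\mathsf{start}$, and let $\ell$ be maximal such that cells $2,\dots,\ell$ have type $R$. The following property persists under the rules: the first $\ell$ cells have types $L\cdots LHR\cdots R$, and cell $\ell+1$, if present, does not have type $R$. Indeed, no rule then applies to cells $\ell,\ell+1$. A rule on cells $\ell+1,\ell+2$ only changes the type of cell $\ell+1$ between $H$ and $L$.

The first $\ell$ cells thus always hold a machine configuration. Let $h$ be the number of steps it needs to accept without leaving these cells, or infinity if it does not do so. By determinism, a forward or backward step changes a finite $h$ by one and preserves $h=\infty$. Hence $\mathsf{stop}$ is reachable exactly when the initial value of $h$ is finite, and reaching it takes at least $h$ rule applications.

Next, replace each rule $\mathsf{ab}\leftrightarrow\mathsf{cd}$ by five guarded moves, using three new letters private to that rule:

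$$
\mathsf{ab}\leftrightarrow\mathsf{a'b}\leftrightarrow\mathsf{a'b'}\leftrightarrow\mathsf{c'b'}\leftrightarrow\mathsf{c'd}\leftrightarrow\mathsf{cd}.
$$

Project words to the old alphabet by sending $\mathsf a'$ to $\mathsf a$ and $\mathsf c'$ to $\mathsf c$. Send $\mathsf b'$ to $\mathsf b$ if it follows $\mathsf a'$, to $\mathsf d$ if it follows $\mathsf c'$, and to $\bot$ otherwise. The middle move projects to the original rule, and the other four leave the projection unchanged. The replacement therefore preserves solvability and does not shorten paths.

It remains to choose machines that ignore the initial tape contents. For part 1, use a position-dependent sweep that writes a padded input on all $m$ cells, followed by a fixed polynomial-space machine for a PSPACE-complete language. For part 2, follow the sweep by a binary counter. For part 3, simulate a given machine on an empty tape, marking the last initialized cell and erasing each further cell on its first visit. This simulation is position independent. It accepts for some $m$ exactly when the given machine halts. ∎

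### B. Construction of the Lindbladian

Fix a list of guarded moves, with $|\Sigma|\ge4$. Introduce a *memory qubit* $(i,\sigma)$ for each cell $i$ and letter $\sigma$. A word is represented by a pattern with exactly one occupied qubit in each cell.

Let $\Pi_p$ project onto the Pauli operators that occupy $p$, and let $\mathcal N_i=\sum_\sigma\Pi_{(i,\sigma)}$ count the occupied qubits in cell $i$. List the maps

$$
\Pi_{(1,\mathsf{start})},\qquad \Pi_{(1,\mathsf{stop})},\qquad \mathcal N_i-\nu\quad\bigl(1\le i\le m,\ \nu\in\{0,2,3,\dots,|\Sigma|\}\bigr)
$$

in order of their cells, and call them $g_1,\dots,g_D$. Each is diagonal, with an eigenvalue $g_l(v)$ that depends only on the memory pattern $v$. We say that *door $l$ is open at $v$* if $g_l(v)\ne0$.

Add *wire qubits* $w_0,\dots,w_D$ and three end qubits $s,t,t'$. Define the hopping map

$$
\mathcal W_{p,q}=|IZ\rangle\!\rangle\langle\!\langle ZI|+|ZI\rangle\!\rangle\langle\!\langle IZ|
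$$

on qubits $p,q$. For $\theta\in[1/2,2]$, we use the following terms.

| Name | Term | Effect on patterns |
|---|---|---|
| Move | $\Pi_{(i',\tau)}\,\mathcal W_{(i,\sigma),(i,\sigma')}$ | Performs a guarded move |
| Door $l$ | $g_l\,\mathcal W_{w_{l-1},w_l}$ | Hops along the wire if the door is open |
| Sink | $\Pi_{t'}\,\mathcal S_{w_D}\mathcal S_t$ | Toggles $w_D$ and $t$ if $t'$ is occupied |
| Source | $\mathcal C_s\,\mathcal S^\theta_{w_0}$ | Toggles $w_0$ if $s$ is occupied |

Expand the doors using the definition of $\mathcal N_i$. Every resulting term acts on at most three qubits, has a label of the form $a=Z_pZ_q$, and has a zero identity row and column. Its PTM entries have magnitude at most $|\Sigma|$.

Pad each term with $|\Sigma|\,\mathcal D_G$. For the source, $G$ consists of all Pauli operators on $s,w_0$. For any other term, $G$ consists of the Pauli operators on its qubits that commute with its label. These other terms satisfy $F_a(b\oplus a)=F_a(b)$, so Eq. (1) shows that their process matrices are supported on $G\times G$. By Lemma 1, the sum $\mathcal L^\theta$ of all padded terms is a unital three-body Lindbladian.

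Only the source has nonzero $F_a(b)$ with $b$ anticommuting with $a$. By Eqs. (2) and (3), the Hamiltonian of $\mathcal L^\theta$ is

$$
H^\theta=\tfrac12\alpha(\theta)\,Z_sZ_{w_0}. \tag{5}
$$

Place each cell's memory qubits next to the wire qubits of its doors, with $s$ at the left end and $t,t'$ at the right end. This gives a line of $n=2|\Sigma|m+6$ qubits on which all terms have range $O(|\Sigma|)$.

### C. Complexity of learnability

**Proposition 1.** *If the list is solvable, the Hamiltonian of $\mathcal L^1$ is learnable. Otherwise, $\mathcal L^1$ is gauge equivalent to $\mathcal L^\theta$ for every $\theta\in[1/2,2]$.*

*Proof.* The move terms define a graph on all memory patterns. Call a connected component *passable* if each door is open at some pattern in it. The counts $\mathcal N_i$ are constant on components, so in a passable component they all equal one. Such a component consists of words, and it contains a word beginning with $\mathsf{start}$ and a word beginning with $\mathsf{stop}$. Conversely, any component containing two such words is passable. A passable component therefore exists exactly when the list is solvable.

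Suppose there is none. Let $d(v)$ be the first door that is closed throughout the component of $v$. For a pattern $u$ with memory part $v$, set

$$
\lambda_u=\theta^{\,|u\cap\{w_0,\dots,w_{d(v)-1}\}|}.
$$

Move edges change neither $d(v)$ nor the wire. Door edges preserve the exponent, since no edge crosses door $d(v)$. Sink edges preserve it because $w_D$ is not counted. A source edge changes it by $+1$ when it fills $w_0$ and by $-1$ when it empties $w_0$. The padding is diagonal and hence invariant. This gauge therefore carries $\mathcal L^1$ to $\mathcal L^\theta$.

Now suppose a passable component exists, and let $\mathcal L'=T\mathcal L^1T^{-1}$ be any Lindbladian. We first show that $|\lambda_u|$ is constant along move, door and sink edges. Let $a=Z_pZ_q$ be the label of such an edge. Suppose some $j\in K_a$ anticommutes with $a$. Then one of $j,j\oplus a$ is an element of $J$ that occupies both $p$ and $q$ and anticommutes with $a$. However, every term acting on both $p$ and $q$ has label $a$, and its padding commutes with $a$. So no such $j$ exists. Lemma 2 with $\beta=a$ gives

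$$
q_a(b)=q_a(b\oplus a)=1/q_a(b),
$$

and hence $|q_a(b)|=1$.

Next let $a=Z_sZ_{w_0}$. For any $j\in K_a$, one of $j,j\oplus a$ occupies $s$. Only the source acts on $s$, so $K_a$ is supported on $\{s,w_0\}$. By Lemma 2, the ratio $\lambda_{u\cup\{w_0\}}/\lambda_u$ has the same value $\theta$ for all $u$ that contain $s$ but not $w_0$. The transformed source is thus $\mathcal C_s\mathcal S_{w_0}^\theta$, and the Hamiltonian of $\mathcal L'$ is given by Eq. (5) with this real $\theta\ne0$.

Finally, start from the pattern $v\cup\{s,t'\}$, with $v$ in a passable component. Fill $w_0$ using the source. For $l=1,\dots,D$, move the memory to a pattern where door $l$ is open, and hop from $w_{l-1}$ to $w_l$. Empty $w_D$ using the sink, and return the memory to $v$. This walk changes only the qubit $t$, and it multiplies $|\lambda_u|$ by $|\theta|$. Performing it twice restores the initial pattern. Hence $|\theta|^2=1$, so $|\alpha(\theta)|=1$. ∎

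**Theorem 1 (PSPACE-completeness).** *Deciding whether the Hamiltonian of a Lindbladian is learnable is PSPACE-complete. So is deciding whether two Lindbladians are gauge equivalent. Both problems remain hard for unital three-body Lindbladians of bounded range on a line, with coefficients from a fixed finite set and a single Ising term as the Hamiltonian.*

*Proof.* The coupling in $H^2$ is $5/4$ times that in $H^1$. By Proposition 1, solvability is equivalent both to learnability for $\mathcal L^1$ and to inequivalence of $\mathcal L^1$ and $\mathcal L^2$. Hardness follows from Lemma 3(1), since PSPACE is closed under complement. Appendix A proves membership. ∎

The construction also gives a lower bound that needs no complexity assumption.

**Corollary 1 (Long cycles).** *For infinitely many $n$, there are two inequivalent three-body Lindbladians of bounded range on a line with the same pattern transfer graph, whose cycle invariants agree on all cycles up to length $2^{\Omega(n)}$.*

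*Proof.* Take $\mathcal L^1$ and $\mathcal L^2$ for the lists in Lemma 3(2). Their invariants on a cycle have ratio $2^\phi$, where $\phi$ is the net number of times the source fills $w_0$. For each $l$, the number of occupied qubits among $w_0,\dots,w_{l-1}$ changes only at the source and at door $l$. If $\phi\ne0$, the cycle must therefore cross every door. Its memory patterns then contain a path from a $\mathsf{start}$ word to a $\mathsf{stop}$ word, which has length $2^{\Omega(m)}$. ∎

Pauli noise is gauge invariant, so Corollary 1 and the hardness of gauge equivalence persist when the same Pauli noise is added to both generators. These two statements do not depend on any rate being zero.

**Corollary 2 (Undecidability).** *No algorithm decides, given one period of a finite-range three-body Lindbladian chain and its boundary terms, whether the Hamiltonian is learnable for some number of periods. The period and range are part of the input.*

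*Proof.* For the lists in Lemma 3(3), the generator $\mathcal L^1$ has period $2|\Sigma|$ apart from its two ends. Apply Proposition 1. ∎

## VII. Beyond first-order learnability

In Sec. VI, the Hamiltonian acts on only two qubits. We now consider a dominant Ising chain with weak unital noise, to which the first-order theory of Ref. [3] applies.

Recall that ∃ℝ is the class of problems reducible in polynomial time to the real solvability of integer polynomial equations and inequalities. The complements of these problems form ∀ℝ, which contains coNP. We use Schaefer's theorem that it is ∃ℝ-complete to decide whether given homogeneous integer polynomials have a nonzero common real zero [12].

**Theorem 2 (Universality at weak noise).** *Let $f_1,\dots,f_k\in\mathbb Z[y_1,\dots,y_d]$ vanish at the origin, and let $V$ be their real zero set. One can construct in polynomial time a unital three-body Lindbladian $\mathcal E$, of unbounded range and with zero Hamiltonian, such that for every $0<\varepsilon<1$ the generator*

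$$
\mathcal L=-i\Big[\sum_{p=1}^{n-1}Z_pZ_{p+1},\ \cdot\ \Big]+\varepsilon\mathcal E
$$

*has the following properties.*

1. *Up to global spin reversal, its gauge-equivalent Lindbladians are in bijection with a set $U\subseteq V$ that contains all points of $V$ sufficiently near the origin. The point $y$ corresponds to a product gauge with factors $(1+y_i)^{-1/2}$ on $d$ designated qubits.*
2. *The origin corresponds to $\mathcal L$, and every other point of $U$ increases some Ising coupling.*

*For each fixed rational $\varepsilon\in(0,1)$, deciding learnability for these generators is ∀ℝ-hard.*

*Proof.* **Arithmetic.** Start from variables $\xi_i=1+y_i$ and a constant $\xi_0=1$. Allow a new variable to be defined from two distinct earlier ones by

$$
\xi=(\xi'+\xi'')/2,\qquad \xi=2\xi'-\xi'',\qquad\text{or}\qquad \xi=\xi'\xi''.
$$

These steps implement ring operations on the deviations $\xi-1$. The step $2\xi_0-\xi'$ negates a deviation, and two negations copy it. An average $\bar\xi$ followed by $2\bar\xi-\xi_0$ adds two deviations. Their product is the deviation of $\xi'\xi''$ minus their sum. A program of polynomial length therefore computes each $1+f_l(y)$ as a new variable. Call these outputs and $\xi_0$ *fixed*, and call all other variables *free*.

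Each step is an equation on three variables,

$$
\sum_u\eta_u\,\xi^u=0,\qquad \sum_u\eta_u=0,\qquad |\eta_u|\le2. \tag{6}
$$

Here $u$ runs over the nonempty proper subsets of the triple, and $\xi^u$ is the product of the variables in $u$. Different steps use different triples.

**Generator.** Place the variables at sites $3,6,9,\dots$, and end the chain one site after the last variable. For each free site $p$, include in $\mathcal E$ the noise $\mathcal D_{G_p}$, where

$$
G_p=\{I,X_p,Y_p,Z_p\}\cdot\{I,Z_{p-1},Z_{p+1}\}.
$$

For each step, include $\mathcal Y+3\mathcal D_G$ on its triple, where

$$
\mathcal Y=\sum_u\eta_u\,|Z^{\bar u}\rangle\!\rangle\langle\!\langle Z^u|.
$$

Here $\bar u$ is the complement of $u$ in the triple, and $G$ consists of the Pauli operators on the triple that contain an $X$ or a $Y$.

The map $\mathcal Y$ has label $a=ZZZ$ and no Hamiltonian part. For every $j\in\{I,Z\}^{\otimes3}$, Eq. (1) gives

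$$
x_{a\oplus j,j}=4^{-3}\sum_u\eta_u. \tag{7}
$$

These entries vanish, so Lemma 1 shows that $\mathcal E$ is a Lindbladian. It is unital because $u\ne\varnothing$.

**Every valid gauge gives a zero.** Suppose $T\mathcal LT^{-1}$ is a Lindbladian, and let $a=Z_pZ_{p+1}$. If some $j\in K_a$ occupied a site $l$ outside this bond, then $l$ would share an element of $J$ with each of $p$ and $p+1$. Two distinct sites share an element of $J$ only if their distance is one or a multiple of three. No two consecutive positive integers both have this form. Hence $K_a$ is supported on the bond.

By Lemma 2, the ratio $\lambda_{u\cup\{p\}}/\lambda_u$ is the same for all $u\not\ni p$ that contain a given neighbor of $p$. Both neighbors give the same value $\mu_p$, since $u$ can contain both. Every nonempty pattern can be grown to the whole chain by adding adjacent sites. Thus $\lambda_u/\prod_{p\in u}\mu_p$ is constant on nonempty patterns. The identity row and column of $\mathcal L$ vanish, so this constant has no effect and we may take $T$ to be a product gauge.

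If $p$ is not free, every element of $J$ that occupies both $p$ and a neighbor has a $Z$ at $p$. It follows that $Z_p$ commutes with $K_a$ for an adjacent bond, and Lemma 2 gives $\mu_p=\mu_p^{-1}$.

All diagonal rates $\gamma_{Z_p,Z_p}$ are at most $\varepsilon$, so positivity gives $|\gamma'_{Z_p,Z_{p+1}}|<1$. Since $|\alpha|\ge1$, Eq. (4) forces all $\mu_p$ to have the same sign. After a global spin reversal if necessary, they are positive.

Put $\xi_p=\mu_p^{-2}$ at each variable site. The gauge changes the coefficients of a step on sites $p,q,r$ to $\mu_p\mu_q\mu_r\,\eta_u\xi^u$. Since $Z_pZ_q\notin J$, Lemma 2(1) and Eq. (7) force these coefficients to sum to zero. This is the first equation in (6). The $\xi_p$ therefore follow the program, with all fixed variables equal to one. Their inputs give a point $y\in V$, which determines all the $\mu_p$.

**Every small zero gives a valid gauge.** Conversely, take $y\in V$ near the origin. Set $\mu_p=\xi_p^{-1/2}$ at variable sites and $\mu_p=1$ elsewhere. Each transformed $\mathcal Y$ has entries of magnitude at most three, and its process matrix is still supported on $G\times G$ by Eq. (7). Lemma 1 applies to it. The dissipative part of the transformed Ising terms is supported on $\bigcup_pG_p$ and tends to zero with $y$. For small $y$, it is dominated by $\varepsilon\sum_p\mathcal D_{G_p}$. The transformed generator is thus a Lindbladian.

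Each $\mu_p$ is the factor multiplying some nonzero PTM entry, so different points give different Lindbladians. If $y\ne0$, some $\mu_p\ne1$, and Eq. (4) gives a coupling larger than one. This proves both properties.

Finally, let the $f_l$ be homogeneous. If they have a nonzero common zero, they have arbitrarily small ones. The Hamiltonian is therefore learnable exactly when $V=\{0\}$, which is ∀ℝ-hard to decide [12]. ∎

## VIII. Case study: weight-one jumps

For weight-one jumps, Ref. [3, Proposition 7] shows that a two-body coupling enters learnable combinations with a dissipative coefficient, but need not be identifiable by itself. We determine how hard it is to decide when the coupling magnitudes are identifiable.

A *matching cut* of a connected graph is a partition of its vertices into two nonempty sets such that each vertex has at most one neighbor in the other set. Deciding whether one exists is NP-complete, even at maximum degree four [13].

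**Theorem 3.** *For unital Lindbladians with weight-one jumps and Hamiltonian terms of weight at most two, deciding learnability is coNP-complete. In particular, let $\Gamma$ be a connected graph, let $1\le g<\sqrt2$, and set*

$$
\mathcal L_\Gamma(\rho)=-i\sum_{\{p,q\}\in E(\Gamma)}[Z_pZ_q,\rho]+g\sum_p(Z_p\rho Z_p-\rho).
$$

*The Hamiltonian of $\mathcal L_\Gamma$ is learnable exactly when $\Gamma$ has no matching cut.*

*Proof.* We first show that every gauge-equivalent Lindbladian arises from a product gauge with $\mu_p=\pm1$. Transfer functions with labels of weight above two vanish.

If $a$ has weight one, then $K_a$ is supported on its qubit, so $F_a(b)$ depends only on that qubit. The values that would change a pattern are $F_a(0)$ and $F_a(a)$. They vanish by unitality and trace preservation.

Now let $a=i\oplus j$, where $i$ and $j$ have weight one and act on distinct qubits $p$ and $q$. Then $K_a\subseteq\{0,i,j,a\}$, so $F_a(b)$ depends only on $\chi_{i,b}$ and $\chi_{j,b}$. If both are positive, $F_a(b)=F_a(0)=0$. If both are negative, the edge is a self-loop.

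The inputs with $\chi_{i,b}=1$ and $\chi_{j,b}=-1$ toggle $p$ while $q$ is occupied. If their common value is nonzero, Lemma 2 gives them a common gauge ratio. They include both directions of each pattern edge, so this ratio is $\pm1$. All labels that toggle $p$ give the same sign $\mu_p$, because each connects the full pattern to the full pattern without $p$. The remaining case exchanges $p$ and $q$. Setting $\mu_p=1$ for qubits that are never toggled proves the claim.

A sign vector is therefore a certificate of unlearnability. The transformed coefficients can be computed, and $\gamma'\succeq0$ checked, in polynomial time. The problem lies in coNP.

For $\mathcal L_\Gamma$, the signs define a cut. By Eq. (4), couplings across the cut become zero and all others keep their magnitudes. If $M$ is the 0–1 matrix of edges across the cut, then

$$
\gamma'=\begin{pmatrix}gI&iM\\-iM^{\mathsf T}&gI\end{pmatrix}.
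$$

This matrix is positive semidefinite exactly when $\|M\|\le g$. If the crossing edges form a matching, then $\|M\|\le1$. Otherwise some row or column contains two ones, and $\|M\|\ge\sqrt2$. Thus a coupling magnitude can change exactly when a matching cut exists. Hardness follows from Ref. [13]. ∎

These gauges reverse the Bloch vectors on one side of the cut. They preserve the physicality of product preparations and product measurements, but they are not small. An assumption of small SPAM errors would exclude them. It would not exclude the near-identity gauges in Theorems 1 and 2.

## IX. Discussion and outlook

The simple characterization of Hamiltonian learnability in Ref. [3] has no polynomial-time extension to $k$-local Lindbladians for any $k\ge3$, unless P = PSPACE. Its cycle invariants cannot be restricted to subexponential length. Its first-order theory cannot be replaced by an efficient exact criterion unless P = ∃ℝ.

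These are worst-case statements about exact invariance. They are consistent with the generic classification of Ref. [5], and they give no bound on the number of experiments needed to estimate a learnable quantity.

Two gaps remain. For jumps of weight at most two, we know only that the problem is coNP-hard and lies in PSPACE. For weak noise, Theorem 2 uses long-range terms and is not matched by a ∀ℝ upper bound for general local noise. It would be useful to know whether weak noise and bounded range together admit an efficient exact criterion.

## Appendix A: A polynomial-space algorithm

We use the following result of Renegar [14], in the form stated by Koiran and Perifel [15, Theorem 1]. Suppose $s$ integer polynomials in $v$ variables are given in dense form, with degrees at most $d$ and coefficients of at most $L$ bits. Then the sign vectors they attain on $\mathbb R^v$ can be enumerated in work space $(\log L)[v\log(sd)]^{O(1)}$.

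The gauge has exponentially many parameters, so we instead take the coefficients of $\mathcal L'$ as unknowns. By Lemma 2, $\gamma'=BB^\dagger$ for a complex $|J|\times|J|$ matrix $B$. If $c_a=0$ and $a\notin J\oplus J$, then $F_a$ vanishes, and hence $c'_a=0$. Let $z$ collect the remaining $c'_a$ and the real and imaginary parts of $B$. There are polynomially many of these variables. For each PTM position $e$, the entry of $\mathcal L'$ is a polynomial $p_e(z)$ of degree at most two, computable in polynomial time.

Choose a spanning forest of the pattern transfer graph of $\mathcal L$. Gauge equivalence holds exactly when both of the following conditions do.

1. For every $e$, we have $p_e(z)=0$ if and only if $\mathcal L_e=0$.
2. For every fundamental cycle, including self-loops and cycles formed by parallel edges,
$$
\prod_{e\text{ forward}}p_e(z)\prod_{e\text{ backward}}\mathcal L_e=\prod_{e\text{ forward}}\mathcal L_e\prod_{e\text{ backward}}p_e(z).
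$$

Necessity follows because gauge factors cancel around cycles. For sufficiency, define $\lambda$ along each tree using the ratios $p_e(z)/\mathcal L_e$, and normalize $\lambda_\varnothing=1$. The second condition then gives the correct ratio on every other edge.

Add the polynomials $(c'_a)^2-c_a^2$ to this list, and clear denominators. The number of polynomials, their degrees and their coefficient lengths are at most exponential in a polynomial of the input length. The same holds for their dense representation, since there are polynomially many variables.

Each bit of this representation is computable in polynomial space. Indeed, spanning forests, paths in forests, and iterated products of integer polynomials can be computed in space polylogarithmic in their explicit sizes. For the products, Kronecker substitution reduces to one variable. Intermediate bits are recomputed when needed.

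The cited algorithm therefore runs in polynomial space. The Hamiltonian is unlearnable exactly when some attained sign vector satisfies conditions 1 and 2 and has $(c'_a)^2-c_a^2\ne0$ for some $a$. To decide gauge equivalence with a given $\mathcal L'$, check conditions 1 and 2 directly with its entries in place of $p_e(z)$. ∎

## References

[1] E. Nielsen, J. K. Gamble, K. Rudinger, T. Scholten, K. Young and R. Blume-Kohout, *Gate set tomography*, Quantum **5**, 557 (2021).

[2] S. Chen, Y. Liu, M. Otten, A. Seif, B. Fefferman and L. Jiang, *The learnability of Pauli noise*, Nat. Commun. **14**, 52 (2023).

[3] Z. Xu, G. Liu and S. Chen, *SPAM-robust learnability of quantum dynamics*, arXiv:2611.05561.

[4] S. Chen, Z. Zhang, L. Jiang and S. T. Flammia, *Efficient self-consistent learning of gate set Pauli noise*, arXiv:2410.03906.

[5] S. T. Flammia, S. D. Sinha and Y. Tong, *Gauge freedom and efficient algorithms for Lindbladian learning*, arXiv:2609.35265.

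[6] T. S. Cubitt, J. Eisert and M. M. Wolf, *Extracting dynamical equations from experimental data is NP hard*, Phys. Rev. Lett. **108**, 120503 (2012).

[7] *Undecidability of rapid-mixing and stability in open quantum many-body systems*, arXiv:2612.12401.

[8] H. R. Lewis and C. H. Papadimitriou, *Symmetric space-bounded computation*, Theor. Comput. Sci. **19**, 161 (1982).

[9] D. Aharonov, D. Gottesman, S. Irani and J. Kempe, *The power of quantum systems on a line*, Commun. Math. Phys. **287**, 41 (2009).

[10] N. E. Mnëv, *The universality theorems on the classification problem of configuration varieties and convex polytopes varieties*, Lecture Notes in Math. **1346**, 527 (1988).

[11] F. Benatti, R. Floreanini and M. Piani, *Environment induced entanglement in Markovian dissipative dynamics*, Phys. Rev. Lett. **91**, 070402 (2003).

[12] M. Schaefer, *Realizability of graphs and linkages*, in *Thirty Essays on Geometric Graph Theory* (Springer, 2013).

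[13] V. Chvátal, *Recognizing decomposable graphs*, J. Graph Theory **8**, 51 (1984).

[14] J. Renegar, *On the computational complexity and geometry of the first-order theory of the reals, Part I*, J. Symb. Comput. **13**, 255 (1992).

[15] P. Koiran and S. Perifel, *VPSPACE and a transfer theorem over the reals*, arXiv:cs/0610009.
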